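# Negating a projected Extended Linear Complementarity Problem in $d$ variables can take asymptotically $d$ times as many inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Schutter and De Moor compose the complementarity conditions of an Extended Linear Complementarity Problem (ELCP) by logical operators, at the cost of a constant factor in the number of inequalities. We determine how far this extends when some variables are hidden. For fixed $d$, the complement of the projection onto $\mathbb R^d$ of an ELCP with $p$ inequalities can require $(1-o(1))dp$ inequalities, even up to closure. With alternating quantifier blocks of fixed sizes $b_1,\dots,b_q$, the first one universal, the factor $d$ becomes $d\prod_i(b_i+1)$. These bounds are asymptotically exact for rational data of encoding length $2^{o(p)}$, if the length of the complementarity condition is unrestricted. We also show that the least number of inequalities of an ELCP that projects onto $\{0,\dots,M-1\}$ is asymptotic to $\log_\tau M$, where $\tau$ is the golden ratio.

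*Key words:* extended linear complementarity problem, linear dynamic complementarity problem, extended formulation, quantifier elimination, lower bound

## 1 Introduction

This paper deals with the number of inequalities that logical operations add to a complementarity problem.

The Extended Linear Complementarity Problem (ELCP) was introduced by De Schutter and De Moor [8]. In [9] they compose its complementarity conditions by "and", "or" and negation, and use this to reformulate the Linear Dynamic Complementarity Problem (LDCP). Their mirror variables multiply the number of inequalities by a constant, whatever the formula and the dimension.

That construction keeps all variables in place. Many questions about a hybrid system concern only some of them: one asks for the initial states at which there is no solution, or at which there is one for every disturbance. Here the negation is applied after a projection.

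We show that no constant factor suffices for such operations, and we find the correct factor. Suppose that an ELCP has $p$ inequalities, that $d$ variables remain visible, and that alternating quantifier blocks of sizes $b_1,\dots,b_q$ are applied, the outermost one universal. Plain negation is the case $q=0$. For fixed $d,b_1,\dots,b_q$ the worst case requires

$$(1+o(1))\;d\,(b_1+1)\cdots(b_q+1)\;p$$

inequalities. The lower bound (Theorem 5) holds against ELCPs with arbitrary real data. The upper bound (Theorem 12) assumes rational data of encoding length $2^{o(p)}$; for arbitrary real data we lose a further factor $O(d)$. Only inequalities are counted. As in [9, Lemma 3], the complementarity condition may become exponentially long.

To obtain the exact constant we first determine how far an ELCP can count (Proposition 3). We also give an LDCP with $n$ states and $k$ complementary pairs whose solvable initial states need at most $2k$ inequalities, while the unsolvable ones need $\Omega(nk)$.

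## 2 Notations

We write $\neg S$, $\operatorname{cl}S$ and $\#S$ for the complement, closure and cardinality of $S$. For a nonempty polyhedron $K$, $\operatorname{dir}K$ is the linear space parallel to its affine hull. A set is *semilinear* if it is a Boolean combination of finitely many half-spaces. Projections of semilinear sets are semilinear.

Let $Z_M=\{0,1,\dots,M-1\}$ and $\tau=(1+\sqrt5)/2$. The Fibonacci numbers satisfy

$$\tau^{s-1}\le F_{s+1}=\sum_m\binom{s-m}{m}\le\tau^s. \tag{1}$$

The constants in $O(\cdot)$ are absolute.

## 3 Complementarity problems with hidden variables

### 3.1 The LCP, the LDCP and the ELCP

Given $D\in\mathbb R^{k\times k}$ and $c\in\mathbb R^k$, the Linear Complementarity Problem (LCP) asks for $u\ge0$ with $y=c+Du\ge0$ and $u^Ty=0$.

Given $A\in\mathbb R^{n\times n}$, matrices $B,C,D$ and a state $x_0\in\mathbb R^n$, the LDCP [17] asks for $u_l,y_l\in\mathbb R^k$, $0\le l<n$, with

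$$y_l=CA^lx_0+\sum_{j<l}CA^{l-1-j}Bu_j+Du_l .$$

For each $i$, one of the sequences $((u_l)_i)_l$ and $((y_l)_i)_l$ must vanish and the other must be lexicographically nonnegative.

A *system* of *size* $p$ on $\mathbb R^n$ consists of $p$ linear inequalities and any number of linear equations,

$$P=\{v=(x,w): Gv\ge c,\ G'v=c'\}.$$

Here $x\in\mathbb R^n$ is *visible*, and $w$, of any dimension, is *hidden*. For rational data, the *encoding length* is the number of bits of $G,G',c,c'$. An ELCP adds to $P$ a condition

$$\sum_j\prod_{i\in\phi_j}(Gv-c)_i=0,\qquad \phi_j\subseteq\{1,\dots,p\}. \tag{2}$$

Slack variables, a sign decomposition of $x$ and homogenization turn it into a Generalized LCP, as defined in [9], with $p+2n+1$ variables. So $p$ also measures the number of variables in that problem.

### 3.2 Formulations

The *pattern* of a point of $P$ is the set of inequalities that are tight at it. For $J\subseteq\{1,\dots,p\}$, let $K_J$ be the projection onto the visible variables of the points whose pattern contains $J$. Let $K_J^\circ$ be the projection of those whose pattern equals $J$. The nonempty polyhedra $K_J$ are the *pieces* of $P$. If $K_J^\circ$ is nonempty, it is the relative interior of $K_J$.

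A *formulation* of $S$ on $P$ is a representation $S=\bigcup_{J\in\mathcal J}K_J^\circ$. We denote by $\sigma(S)$ the least size of a real system on which $S$ has a formulation.

Since $\mathcal J$ is arbitrary, all the logical operations of [9] are granted free of charge. This convention also lets us treat sets that are not closed. A projected ELCP is always closed, and the mirror relations of [9] express $u_i\neq0$ by requiring $u_i\ge1$.

**Lemma 1**

*(a) If $S$ has a formulation on $P$, then $\operatorname{cl}S$ is the projection of the solution set of an ELCP with constraints $P$. Hence $\sigma(\operatorname{cl}S)\le\sigma(S)$. For closed $S$, $\sigma(S)$ is the least number of inequalities of an ELCP that projects onto $S$.*

*(b) Affine images and preimages do not increase $\sigma$, and $\sigma(S\times S')\le\sigma(S)+\sigma(S')$.*

*(c) If a finite set has a formulation on $P$, then so has each of its subsets.*

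*(d) Every nonempty face of a piece is a piece.*

**PROOF.** (a) Discard the $J$ with $K_J^\circ=\emptyset$ and add all supersets of the others. The new family formulates $\operatorname{cl}S$. It is the family selected by (2) when the $\phi_j$ are the complements of its non-members.

(b) Add equations, or put the two systems side by side.

(c) Each nonempty $K_J^\circ$ in the formulation is convex, hence a single point.

(d) The preimage of a face under the projection of a polyhedron is a face. □

To *test* an affine function $g$, we add a hidden variable $\mu$ and the inequalities $\mu\ge0$, $\mu\ge g$, and we admit only patterns that contain one of them. Then $\mu=\max(0,g)$, and the pattern tells whether $g$ is negative, zero or positive. This is the sign decomposition of [9]. A test costs two inequalities.

We study the sets

$$T=\{x\in\mathbb R^d:\ Q_1y_1\in\mathbb R^{b_1}\cdots Q_qy_q\in\mathbb R^{b_q},\ (x,y_1,\dots,y_q)\in U\}. \tag{3}$$

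Here $d,b_i\ge1$, $q\ge0$, $Q_i\in\{\forall,\exists\}$, and $U$ is a Boolean combination of sets formulated on one system of size $p\ge1$. We put

$$\beta=(b_1+1)\cdots(b_q+1),$$

with $\beta=1$ if $q=0$.

### 3.3 Complexity issues

Every finite union of polyhedra is the projection of a complementarity set [2]. Quantifier elimination [18] therefore gives an ELCP for $\operatorname{cl}T$, but the resulting bound is exponential in the number of hidden variables. The product $\beta$ occurs in the exponent of the elimination bounds of [3]. We know of no earlier determination of the growth of $\sigma$ under negation or quantification. The closest result in spirit is [6], on the number of hidden variables needed for the convex hull of a union.

Building large sets by alternating quantifiers is a classical source of lower bounds [7,10,18]. Our construction follows that idea, but it must not waste a single quantified variable. The golden ratio enters through the Upper Bound Theorem [14], as in [4,11]. Proposition 3 shows that this growth rate is attained by an arithmetic progression.

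Our upper bound borrows a basis of maximal determinant, or barycentric spanner, from [1]. It also borrows from point location [12,13] the idea of inferring signs from approximate ratios.

## 4 Negation and quantifiers can multiply the size

### 4.1 How far an ELCP can count

**Lemma 2** *If $\sigma(S)\le p$, then $\operatorname{cl}S$ has at most $\tau^{p+1}$ connected components.*

**PROOF.** The set $\operatorname{cl}S$ is a union of pieces, and each piece contains the projection of a minimal nonempty face of $P$. So it suffices to count these faces.

Factor out the lineality space and bound the sum of the slacks by a large number. The minimal faces become vertices of a polytope with at most $p+1$ facets. A polytope with $r\ge3$ facets has at most $F_{r+1}\le\tau^r$ vertices [4, Lemma 2]. The bound $\tau^r$ also holds for a point and a segment. □

Binary expansion formulates $Z_M$ with about $2\log_2M$ inequalities, whereas Lemma 2 demands only about $1.44\log_2M$. The smaller number is correct.

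**Proposition 3** *For every $p\ge2$ there is an $M\ge2$ with*

$$\log_\tau M\ge p-O(p^{2/3}\log p)$$

*such that $Z_M$ has a formulation on a rational system of size at most $p$ and encoding length $p^{O(1)}$. Consequently $\sigma(Z_M)=(1+o(1))\log_\tau M$ as $M\to\infty$.*

**PROOF.** We may assume that $p$ is large. Put $s=\lceil p^{2/3}\rceil$ and $t=\lceil\sqrt s\,\rceil$, and let $m$ maximize $\binom{s-m}{m}$. Let $\mathcal F$ be the set of polynomials

$$f(X)=\prod_{i\in I}(X-i)(X-i-1),$$

where $I\subseteq\{1,\dots,s-1\}$ has $m$ elements, no two of them consecutive. By (1),

$$\tau^{s-1}/s\le\#\mathcal F=\binom{s-m}{m}\le\tau^s .$$

Identify monic polynomials of degree $2m$ with their coefficient vectors. Each $f\in\mathcal F$ satisfies the linear inequalities $f(1)\ge0,\dots,f(s)\ge0$, and is determined by the $2m$ tight ones. Hence $\sigma(\mathcal F)\le s$.

We now hash $\mathcal F$ onto a complete set of residues, using affine maps as in [5]. By Bertrand's postulate there is a prime $\ell$ with

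$$\tfrac14(\#\mathcal F)^{t/(t+1)}\le\ell<(\#\mathcal F)^{t/(t+1)}.$$

Then $\log_\tau\ell=s-O(\sqrt s)$. In particular $\ell>s$, so the members of $\mathcal F$ have distinct sets of roots modulo $\ell$ and are distinct modulo $\ell$.

Let $g$ be an affine function of $f$ whose coefficients are independent and uniform in $Z_\ell$. The residues of the $g(f)$, $f\in\mathcal F$, are uniform and pairwise independent. By Chebyshev's inequality, a given residue is missed with probability at most $\ell/\#\mathcal F$. Since $\ell(\ell/\#\mathcal F)^t<1$, there are $g_1,\dots,g_t$ such that

$$W=\{g_j(f):1\le j\le t,\ f\in\mathcal F\}\subset\mathbb Z$$

meets every residue class. Taking a visible variable $v$ and testing each $v-g_j(f)$ gives $\sigma(W)\le s+2t$. The elements of $W$ have absolute value at most $\omega=\ell(s+1)^s$.

Next we use $W$ as a set of digits. Given $z_0\in Z_{\ell^N}$, choose successively $v_i\in W$ congruent to $z_i$, and put $z_{i+1}=(z_i-v_i)/\ell$. Then

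$$z_0=\sum_{i<N}\ell^iv_i+\ell^Nz_N,\qquad z_N\in\mathbb Z,\quad |z_N|<1+\omega .$$

Binary expansion formulates the possible values of $z_N$ with $O(\log\omega)=O(s\log s)$ inequalities. By Lemma 1(b) and (c), $Z_{\ell^N}$ has a formulation of size $N(s+2t)+O(s\log s)$.

Take the largest $N$ for which this size is at most $p$, and put $M=\ell^N$. Then

$$\log_\tau M=p-O(s\log s+p/\sqrt s)=p-O(p^{2/3}\log p).$$

All data have polynomial length. The last assertion follows from Lemma 1(c) and Lemma 2. □

### 4.2 The lower bound

A *closed $M$-term* is a set

$$\{z\in R: g(z)\in Z_M+I\},$$

where $g$ is affine, $R$ is defined by at most three weak linear inequalities, and $I$ is a closed interval of length strictly between 0 and 1. An *open $M$-term* has strict inequalities and an open interval. We call "closed" and "open" the two *types*. Since $g$ may be constant, $R$ itself is a term.

For $0<a'-a<1$ we have

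$$\neg(Z_M+[a,a'])=(-\infty,a)\ \cup\ \big(Z_M+(a',a+1)\big)\ \cup\ (M-1+a',\infty). \tag{4}$$

The same identity holds with the types exchanged.

**Lemma 4** *Let $M\ge2$ and $b\ge1$, and let $X\subseteq\mathbb R^n$ be a union of $m$ $M^{b+1}$-terms of one type. There is a union $Y\subseteq\mathbb R^{n+b}$ of at most $3(b+2)m$ $M$-terms of the other type such that*

$$X=\{z:\exists y\in\mathbb R^b,\ (z,y)\notin Y\}.$$

**PROOF.** Let the terms have data $R_l,g_l,I_l$ for $0\le l<m$. Put $\varepsilon=\min_l|I_l|/(2M^{b+1})$. Let $E$ be the interval from $0$ to $\varepsilon$ of the given type. There are intervals $I_l'$ of that type and of positive length with $I_l'+\sum_{j=1}^bM^jE=I_l$. Then

$$(Z_M+I_l')+\sum_{j=1}^bM^j(Z_M+E)=Z_{M^{b+1}}+I_l . \tag{5}$$

In terms of the components of $y$, define $\eta_{l1}=y_1-lM$ and $\eta_{lj}=y_j$ for $2\le j\le b$. Let $X_l$ be the set of $(z,y)$ with

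$$z\in R_l,\qquad g_l(z)-\sum_{j=1}^bM^j\eta_{lj}\in Z_M+I_l',\qquad \eta_{l1},\dots,\eta_{lb}\in Z_M+E .$$

By (5), $X_l$ projects onto the $l$th term. So it remains to write $Y=\neg\bigcup_lX_l$ as a union of terms.

On $X_l$ we have $lM\le y_1<(l+1)M-\frac12$. Let $N_l$ be the interval of the other type from $lM-\frac12$ to $(l+1)M-\frac14$. Extend $N_0$ to $-\infty$ and $N_{m-1}$ to $+\infty$. These intervals cover $\mathbb R$, and $\{y_1\in N_l\}$ misses $X_{l'}$ for $l'\ne l$. Hence

$$Y=\bigcup_l\big(\{y_1\in N_l\}\cap\neg X_l\big).$$

By (4), $\neg X_l$ is a union of at most $3+3(b+1)$ terms of the other type, each with at most one inequality. The condition $y_1\in N_l$ adds at most two. □

We can now prove the first half of the main result.

**Theorem 5** *Let $p_0=30\cdot5^qd\beta$ and $p\ge2p_0$. There is a rational ELCP with at most $p$ inequalities and encoding length $p^{O(1)}$ whose projection $S\subseteq\mathbb R^{d+b_1+\dots+b_q}$ has the following property.*

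*Define $T$ by (3) with the prefix $\forall\exists\forall\cdots$, taking $U=S$ for odd $q$ and $U=\neg S$ for even $q$. Let $T_1$ be the projection of $T$ onto its first coordinate. Then*

$$\sigma(T)\ge\sigma(\operatorname{cl}T)\ge\sigma(\operatorname{cl}T_1)\ge d\beta\,\big(p-p_0-O(p^{2/3}\log p)\big).$$

**PROOF.** Apply Proposition 3 to $p-p_0$ to obtain $M$. Put $M_q=M$ and $M_{i-1}=M_i^{b_i+1}$, so that $M_0=M^\beta$. Let $I$ be the interval from $0$ to $M_0^{-d}$, open for even $q$ and closed for odd $q$. We construct $S$ so that $T$ is the set of $x\in\mathbb R^d$ with

$$x_1-\sum_{j=2}^dM_0^{j-1}x_j\in Z_{M_0}+I,\qquad x_2,\dots,x_d\in Z_{M_0}+I .$$

For this set, $T_1$ is the sum of $Z_{M_0^d}$ and an interval of length less than 1. So $\operatorname{cl}T_1$ has $M^{d\beta}$ components, and Lemmas 1 and 2 give the stated inequalities.

By (4), $S_0=\neg T$ is a union of $3d$ $M_0$-terms, closed for even $q$ and open for odd $q$. Lemma 4 yields successively unions $S_i$ of $M_i$-terms with

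$$S_{i-1}=\{z:\exists y_i\in\mathbb R^{b_i},\ (z,y_i)\notin S_i\}.$$

Thus

$$x\in T\iff\forall y_1\ (x,y_1)\in S_1\iff\forall y_1\exists y_2\ (x,y_1,y_2)\notin S_2\iff\cdots,$$

and we take $S=S_q$. Its terms are closed, and their number is at most $3d\prod_i3(b_i+2)\le p_0/10$.

All the terms of a union can share one hidden variable $\zeta\in Z_M$. Each term then needs at most three tests for $R$, and two tests that compare $g-\zeta$ with the endpoints of its interval. This formulates $S$ with at most $p$ inequalities. Since $S$ is closed, Lemma 1(a) turns the formulation into an ELCP.

The $i$th use of Lemma 4 multiplies a common denominator of the data by $O(M_{i-1})$, and all numbers have $O((d+q)\beta p)$ bits. Since $d,q,\beta\le p$, the encoding length is $p^{O(1)}$. □

## 5 The lower bound is sharp for rational data

Formulating every intermediate set in (3) would multiply the size by the whole current dimension at each negation. We instead carry a weaker property through the quantifiers, and build a formulation only at the end.

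### 5.1 Adapted sets

For a semilinear $S\subseteq\mathbb R^n$ and any $z\in\mathbb R^n$, let

$$\operatorname{tc}(S,z)=\{v: z+\varepsilon v\in S\text{ for all sufficiently small }\varepsilon>0\}.$$

For a system $P$ on $\mathbb R^n$, let $V_P(z)$ be the intersection of the spaces $\operatorname{dir}K$ over all pieces $K\ni z$. If there are no such pieces, $V_P(z)=\mathbb R^n$. We call $S$ *adapted* to $P$ if

$$\operatorname{tc}(S,z)+V_P(z)=\operatorname{tc}(S,z)\quad\text{for all }z .$$

This is a piecewise linear form of local triviality along the strata of a stratification.

**Lemma 6** *The sets adapted to $P$ form a Boolean algebra that contains every set formulated on $P$.*

**PROOF.** On semilinear sets, $\operatorname{tc}(\cdot,z)$ commutes with complement and intersection. This gives the Boolean algebra.

Let $K$ be a piece. If $z\notin K$, then $\operatorname{tc}(K,z)$ is empty. Otherwise it is invariant under $\operatorname{dir}F$, where $F$ is the smallest face of $K$ containing $z$. By Lemma 1(d), $\operatorname{dir}F\supseteq V_P(z)$. So the pieces are adapted. Finally, a nonempty $K_J^\circ$ is $K_J$ minus its proper faces. □

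**Lemma 7** *Let $S\subseteq\mathbb R^n\times\mathbb R^b$ be adapted to $P$, and let $\pi(x,y)=x$. Let $P'$ consist of $b+1$ copies of $P$ that share only $x$ and $y$, with $y$ now hidden. Then $\pi S$ is adapted to $P'$.*

**PROOF.** First we show that

$$\operatorname{tc}(\pi S,x)=\bigcup_{\pi z=x}\pi\operatorname{tc}(S,z). \tag{6}$$

The inclusion $\supseteq$ is clear. Let $v\in\operatorname{tc}(\pi S,x)$, and write $S$ as a finite union of relatively open polyhedra. One of them, $R$, satisfies $x+\varepsilon v\in\pi R$ for arbitrarily small $\varepsilon>0$. Since $\pi(\operatorname{cl}R)$ is a polyhedron, it is closed. So some $z\in\operatorname{cl}R$ has $\pi z=x$.

Choose $z'\in R$ with $\pi z'=x+\varepsilon v$. The points $z+\lambda(z'-z)$, $0<\lambda\le1$, lie in $R$. Hence $(z'-z)/\varepsilon$ belongs to $\operatorname{tc}(S,z)$ and projects to $v$. This proves (6).

By (6), it suffices to show that $V_{P'}(x)\subseteq\pi V_P(z)$ whenever $\pi z=x$. This is trivial if no piece of $P$ contains $z$. Otherwise let $v\in V_{P'}(x)$, and for each piece $K\ni z$ put

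$$A_K=\{u\in\mathbb R^b:(v,u)\in\operatorname{dir}K\}.$$

If the pieces $K_0,\dots,K_b$ contain $z$, then $\pi(K_0\cap\dots\cap K_b)$ is a piece of $P'$ that contains $x$. Therefore

$$v\in\pi\operatorname{dir}(K_0\cap\dots\cap K_b)\subseteq\pi(\operatorname{dir}K_0\cap\dots\cap\operatorname{dir}K_b).$$

So any $b+1$ of the convex sets $A_K$ meet. By Helly's theorem they have a common point $u$, and $(v,u)\in V_P(z)$. □

**Lemma 8** *Let $T$ be adapted to $P$, and let $x'-x\in V_P(x)$. Suppose that every piece meeting the segment $[x,x']$ contains $x$. Then $x\in T$ if and only if $x'\in T$.*

**PROOF.** Put $v=x'-x$. For $z$ on the segment we have $\pm v\in V_P(x)\subseteq V_P(z)$. So $\operatorname{tc}(T,z)$ contains all or none of $0,v,-v$. Membership in $T$ is therefore locally constant on the segment. □

### 5.2 Formulating an adapted set

Fix $d\ge1$ and $R\ge1$. Put $\theta=(1+1/(16d^2))^{-1}$, so that $\theta^{-d}\le1+1/(8d)$. Let $N=2^\nu-1$, where $\nu$ is least such that $\theta^N\le1/(8d^2R)$.

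Divide $(0,1]$ into the *classes* $(\theta^{m+1},\theta^m]$ for $0\le m<N$ and the last class $(0,\theta^N]$, which has number $N$. Call two positive vectors *similar* if some permutation puts both in nonincreasing order, with corresponding ratios of consecutive entries in the same class.

**Lemma 9** *Let $r,r'$ be similar vectors with at most $d+1$ entries. Let $a\ne0$ satisfy $|a_j|\le R|a_i|$ for all $i,j$ with $a_i\ne0$. If $\sum_j|a_j|r_j\le(2d+1)\,a^Tr$, then $a^Tr'>0$.*

**PROOF.** Sort the entries, let $i$ be the first index with $a_i\ne0$, and rescale so that $r_i=r_i'=1$. Consider $j>i$.

If no consecutive ratio between $i$ and $j$ is in the last class, then $\theta^d\le r_j'/r_j\le\theta^{-d}$, so $|r_j'-r_j|\le r_j/(8d)$. Otherwise $r_j,r_j'\le\theta^N$, so $|a_j||r_j'-r_j|\le|a_i|r_i/(8d^2)$. Summing over $j$ gives

$$|a^Tr'-a^Tr|\le\frac1{4d}\sum_j|a_j|r_j\le\frac{2d+1}{4d}\,a^Tr<a^Tr .\qquad\square$$

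We also need a system that computes distances. Given a nonempty system $P$ of size $p$ on $\mathbb R^d$, let $P^+$ have visible variables $(x,r)$ and constraints

$$(z,w)\in P,\qquad -r\le x_i-z_i\le r\quad(1\le i\le d).$$

Its size is $p+2d$.

For each piece $K$ of $P$, the epigraph of $f_K(x)=\min_{z\in K}\|x-z\|_\infty$ is a piece of $P^+$. By Lemma 1(d), so are its facets and its face $K\times\{0\}$. Since $f_K$ is finite everywhere, the affine hull of each facet is the graph of an affine function, and $f_K$ is the maximum of these functions. Let $H$ be the finite set of all these affine functions, over all $K$.

**Proposition 10** *If $T\subseteq\mathbb R^d$ is adapted to a rational system $P$ of size $p\ge1$ and encoding length $L$, then $\sigma(T)\le dp+O(d^2+d\log L)$.*

**PROOF.** If $P$ is empty, then $T$ is $\emptyset$ or $\mathbb R^d$ by Lemma 8. So assume that $P$ is nonempty.

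*Step 1: choosing at most $d$ pieces.* Fix $x\in\mathbb R^d$ and put $V=V_P(x)$. Choose at most $d-\dim V$ pieces containing $x$ whose affine hulls intersect in $x+V$. Call them the *supporting* pieces.

For each piece $K\not\ni x$, choose a facet function $h_K$ of $f_K$ with $h_K(x)=f_K(x)>0$. It satisfies $h_K\le0$ on $K$. Consider the linear forms

$$\lambda_K(v)=\frac{h_K(x+v)-h_K(x)}{h_K(x)},\qquad v\in V .$$

They span a space of dimension $\rho\le\dim V$. Among them choose a basis $\lambda_{K_1},\dots,\lambda_{K_\rho}$ of largest absolute determinant. By Cramer's rule, $\lambda_K=\sum_j\alpha_{Kj}\lambda_{K_j}$ with $|\alpha_{Kj}|\le1$.

Put $h_0=1$ and $h_j=h_{K_j}$. On $x+V$ we obtain

$$h_K=\sum_{j=0}^\rho a_{Kj}h_j, \tag{7}$$

where $a_{Kj}=\alpha_{Kj}h_K(x)/h_j(x)$ for $j\ge1$ and $a_{K0}=(1-\sum_j\alpha_{Kj})h_K(x)$. Hence

$$\sum_{j=0}^\rho|a_{Kj}|\,h_j(x)\le(2d+1)\,h_K(x). \tag{8}$$

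*Step 2: bounding the coefficients.* For a rational polyhedron in $\mathbb R^n$, the bit sizes needed per inequality and per generator are within a factor $4n^2$ of each other [16, Theorem 10.2]. Coordinate projection does not increase the size of a generator. So each function in $H$, and a set of equations for $x+V$, have encoding length $L^{O(1)}$, uniformly in $x$.

The functions $h_0,\dots,h_\rho$ are linearly independent on $x+V$. The $a_{Kj}$ are therefore uniquely determined by the rational linear equations (7). By Cramer's rule, there is an $R=2^{L^{O(1)}}$, independent of $x$ and $K$, that bounds the absolute ratios of the nonzero $a_{Kj}$. We use this $R$ in Lemma 9. Since $d\le L$, we have $\nu=O(\log L)$.

*Step 3: the system.* Take $d$ copies of $P^+$, in the variables $(x,r_j)$ for $1\le j\le d$, with only $x$ visible. Put $r_0=1$. Add hidden variables $s_0,\dots,s_d$, and $t_{il}$ for $1\le i\le d$ and $0\le l\le\nu$, with $t_{i0}=s_{i-1}$. For all indices for which they are defined, test the functions

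$$s_i,\quad s_i-r_j,\quad t_{i,l+1}-t_{il},\quad t_{i,l+1}-\theta^{2^l}t_{il},\quad s_i-t_{i\nu},\quad s_i-\theta t_{i\nu}.$$

This system does not depend on the point fixed in Step 1. Its size is $d(p+2d)+O(d^2+d\nu)$.

*Step 4: the patterns.* For each $x$ we choose a point of the system above $x$, as follows.

- In copy $j\le\rho$, put $r_j=h_j(x)$ and use a point of a face of $P^+$ that projects onto the facet belonging to $h_{K_j}$.
- For each supporting piece $K$, use another copy, with a point of a face that projects onto $K\times\{0\}$. There are enough copies, because $\rho+d-\dim V\le d$.
- Let $s_0\ge\dots\ge s_\rho$ be the numbers $r_0,\dots,r_\rho$ in sorted order.
- For $1\le i\le\rho$, let $m$ be the class number of $s_i/s_{i-1}$. Put $t_{i,l+1}=\theta^{2^l}t_{il}$ if the binary digit of $m$ of weight $2^l$ is 1, and $t_{i,l+1}=t_{il}$ otherwise. Then $t_{i\nu}=\theta^ms_{i-1}$.

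Give the remaining variables any feasible values, with $\mu=\max(0,g)$ in every test. Let $J(x)$ be the resulting pattern.

Consider any point with pattern $J(x)$, and denote its coordinates by primes. In each copy it lies in the chosen face. Hence $x'\in x+V$, and $r_j'=h_j(x')$ for $j\le\rho$. The tests show that $(r_0',\dots,r_\rho')$ is positive and similar to $(r_0,\dots,r_\rho)$.

By (7), (8) and Lemma 9, $h_K(x')>0$ for every piece $K\not\ni x$. So $h_K$ is positive on $[x,x']$, and this segment misses $K$. By Lemma 8, $x'\in T$ if and only if $x\in T$.

The family $\{J(x):x\in T\}$ is therefore a formulation of $T$. □

For real data we lose a factor $O(d)$. Here we decompose an arrangement into simplices, as in point location [15].

**Proposition 11** *If $T\subseteq\mathbb R^d$ is adapted to a real system $P$ of size $p$, then*

$$\sigma(T)\le2d(d+1)(p+2d)+2(d+1)^2 .$$

**PROOF.** Again assume that $P$ is nonempty. Homogenize each $h\in H$ to a linear form $\hat h$ on $\mathbb R^{d+1}$, and add the coordinate forms. If all these forms have the same signs at $(x,1)$ and $(x',1)$, then each piece contains or misses the whole segment $[x,x']$. By Lemma 8, the signs determine membership in $T$.

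The closure of the cone of vectors with the signs of $(x,1)$ is pointed. By Carathéodory's theorem, $(x,1)=v_0+\dots+v_d$, where each $v_i$ is zero or lies on an extreme ray of this closure. Such a ray is determined by $d$ vanishing forms and the signs of the coordinates. No form has opposite signs on two of the $v_i$, so positive rescalings of the $v_i$ preserve the signs of their sum.

It remains to record an equation $\hat h(v)=0$ by a pattern. Write $v=(\xi,\alpha)$. Take a copy of $P^+$ in the variables $(\xi,0)$, multiply its constants by $\alpha$, and replace each inequality by a test of its slack. This gadget has size $2(p+2d)$ and is feasible for every $v$. The graph of $h$ is the projection of the affine hull of a face of $P^+$. So $\hat h(v)=0$ exactly when the hidden variables can be chosen to make all the slacks that vanish on that face equal to zero.

Now take hidden vectors $v_0,\dots,v_d$ with sum $(x,1)$, test all their coordinates, and give each of them $d$ gadgets. For each $x\in T$, admit a pattern that records its rays. This formulates $T$ with the stated size. □

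### 5.3 The exact factor

**Theorem 12** *Let $T$ be given by (3). If the system is rational with encoding length $L$, then*

$$\sigma(T)\le d\beta p+O\big(d^2+d\log(\beta L)\big).$$

*For arbitrary real data, $\sigma(T)=O\big(d^2(\beta p+d)\big)$. In both cases $\operatorname{cl}T$ is the projection of an ELCP with at most that many inequalities.*

**PROOF.** By Lemma 6, $U$ is adapted to the given system. Remove the quantifiers from the inside out by Lemma 7, writing $\forall$ as $\neg\exists\neg$. Then $T$ is adapted to a system made of $\beta$ copies of the given one. This system has size $\beta p$ and, in the rational case, encoding length $O(\beta^2L)$. Apply Proposition 10 or 11, and then Lemma 1(a). □

**Corollary 13** *Fix $d,b_1,\dots,b_q$ and the prefix $\forall\exists\forall\cdots$. Let $L(p)=2^{o(p)}$ be at least the polynomial of Theorem 5. Over rational systems of size at most $p$ and encoding length at most $L(p)$, the largest value of $\sigma(T)$ is $(1+o(1))\,d\beta p$.*

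*If a fixed existential block of size $b_0$ is put in front, the largest value is $(1+o(1))(d+b_0)\beta p$. For $q=0$, the value $(1+o(1))dp$ remains valid when $d$ grows with $d=o(p)$.*

**PROOF.** Combine Theorems 5 and 12. For the existential block, apply them in dimension $d+b_0$ and project. The lower bound survives the projection because it holds for $T_1$. □

**Remark 14** *A polynomial bound that includes the length of the complementarity condition would imply $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$. Indeed, the words of length $d$ of an NP-complete language form the projection $S$ of a rational ELCP of polynomial total length. Such ELCPs for $\{0,1\}^d\setminus S$ would serve as advice, since the solvability of a rational ELCP is in NP.*

## 6 An example

Let $d\ge1$, $m\ge7$, $n=d+1$ and $k=m+3d+1$. We define an LDCP with $A=O$ and $B=O$. It is solvable exactly when the LCP with matrix $D$ and right-hand side $Cx_0$ is solvable: the pair $(u_0,y_0)$ must solve that LCP, and the later terms can be taken zero. So the solvable initial states have a formulation of size $2k$.

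Write $x_0=(x,\alpha)$ with $x\in\mathbb R^d$. The first $m+d$ components of $u_0$ are $\delta_1,\dots,\delta_m,\gamma_1,\dots,\gamma_d$. The other $2d+1$ components have zero columns in $D$. The components of $Cx_0+Du_0$ are, in this order,

$$\alpha-\delta_j,\qquad \alpha-\gamma_i,\qquad 2\sum_i\gamma_i-\alpha,\qquad \alpha+2^{m+2}(\alpha-\gamma_i)\pm4\Big(x_i-\sum_j2^{j-1}\delta_j\Big).$$

Take $\alpha=1$ and $x\in[0,2^m-1]^d$. In any solution, $\delta$ and $\gamma$ are binary and some $\gamma_i$ equals 1. The corresponding $x_i$ is then within $\frac14$ of an integer. So there is no solution if all coordinates of $x$ lie in $\mathbb Z+\frac12$.

If some $x_i$ is an integer, let $\delta$ be its binary expansion, let $\gamma$ be the $i$th unit vector, and put the rest of $u_0$ equal to zero. The last $2d+1$ components of $y_0$ are then positive. A small change of the right-hand side can be absorbed by the nonzero entries of $u_0$, so all nearby LCPs are solvable as well.

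Let $\mathcal N$ be the set of initial states without a solution. The closed set

$$\{x\in[0,2^m-1]^d:(x,1)\in\operatorname{cl}\mathcal N\}$$

therefore has at least $(2^m-1)^d\ge\tau^{(m+3)d}$ components. The box costs $2d$ inequalities, so Lemma 2 gives

$$\sigma(\operatorname{cl}\mathcal N)\ge(m+3)d-1-2d\ge md .$$

For $m=3d$ and $d\ge3$, this bound is $(n-1)(k-1)/2$.

The same argument applies to the set of all $c\in\mathbb R^k$ for which the LCP with this matrix $D$ has no solution. Its closure needs at least $(k-1)^2/12$ inequalities. By Theorem 12, $O(k^2)$ inequalities suffice for every rational matrix of order $k$ and encoding length $2^{O(k)}$. So the order $k^2$ is exact for that class.

## 7 Conclusions and topics for further research

The constant cost of logical operations in [9] does not survive projection. With $d$ visible variables, negation can cost a factor $d$, and each block of size $b$ in an alternating prefix $\forall\exists\forall\cdots$ a further factor $b+1$. For fixed dimensions and rational data of subexponential length, these factors are asymptotically exact when only inequalities are counted.

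Two gaps remain. For arbitrary real data and large $p$, the factor for negation lies between $d$ and $O(d^2)$. For a general rational LDCP of encoding length $L$, testing all components of the $u_l$ and $y_l$ formulates the solvable initial states with $4nk$ inequalities. Theorem 12 then gives $\sigma(\mathcal N)=O(n^2k+n\log L)$, whereas Section 6 gives only $\Omega(nk)$. We do not know whether the dynamics can force the additional factor $n$.
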